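# A matching algorithm and a complexity dichotomy for two-stage robust staffing and scheduling with correlated demands

Claude

*Autonomous unpublished manuscript*

**Keywords:** Shift scheduling; Two-stage robust optimization; Integer programming; Matching; Computational complexity

## Abstract

We study the integer two-stage robust shift scheduling problem with time-independent understaffing and overstaffing costs and with bounds on the number of agents per shift. We prove a dichotomy for demands restricted by arbitrary bounds on their values and pairwise differences. If every shift covers one period and the two costs are equal, the problem reduces to weighted nonbipartite matching and is solvable in polynomial time, with all data in binary. For every other fixed cost ratio and bound on the shift length it is strongly NP-hard, although the worst-case cost of a plan can be computed in polynomial time. With two-period shifts, hardness holds even when the shifts are disjoint and only consecutive periods are correlated. When only the size and the number of the deviations are limited, the problem is polynomial for shifts of any length.

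## 1. Introduction

A service center must hire whole agents before it knows its workload. With known demand and shifts without breaks, the cheapest plan is a minimum cost flow [19], so integrality causes no difficulty. Mattia, Rossi, Servilio and Smriglio [12] treat the demand as uncertain and charge for moving agents between front and back office once it is revealed. Their uncertainty set limits the number of deviating periods and the difference between consecutive deviations. They show that the second restriction, which models correlation, avoids overly conservative plans. They solve the linear relaxation in pseudo-polynomial time and the integer problem by branch-and-cut. The complexity of the integer problem, which is the one a planner has to solve, is left undetermined.

Two-stage robust optimization [2] with right-hand-side uncertainty is NP-hard already for continuous variables [1,13], because the worst case of a given plan is hard to find. Recent classifications appear in [8,16]. On the positive side, lattice uncertainty sets combine well with supermodular costs [11,20], and a budget on cost deviations keeps polynomial 0–1 problems polynomial [3]. None of these results says what happens to general integer decisions when the worst case is easy to find.

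The simplest such decision is to choose an integer vector with the least maximum $\ell_1$ distance from a set of scenarios. For an explicit list of scenarios this is NP-hard [6]. Cheng, McDermid and Suzuki [4] solved it by matchings when the scenarios are the ideals of an explicitly given poset. Theirs is the closest earlier result that we know. It involves no staffing costs, and the poset associated with our sets has one element per period and demand level, so its size is exponential in the input length.

In this paper we classify the integer problem for arbitrary systems of bounded differences. These cover consecutive periods as in [12], as well as seasonal lags and links between sites or skills. The main result is a polynomial algorithm for one-period shifts and equal costs. It locates an optimal plan within a small box, shows that polynomially many demand levels describe the worst case throughout that box, and solves one matching problem. We then show that every other cost ratio and bound on the shift length is strongly NP-hard. Table 1 collects the results.

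**Table 1.** Complexity of the integer problem with time-independent costs and bounds on the shifts. "Hard" means strongly NP-hard. The sets are defined in Section 2.2.

| Uncertainty set | One-period shifts, equal costs | One-period shifts, unequal costs | Longer shifts |
|---|---|---|---|
| Difference sets | polynomial | hard | hard |
| $U_\Delta$ (correlation) | polynomial | open | hard |
| $U_\Gamma$ (cardinality) | polynomial | polynomial | polynomial |
| $U_{\Gamma\Delta}$ (both) | open | open | hard |

Section 2 introduces the model. The matching algorithm is developed in Section 3 and the hardness results in Section 4. Section 5 gives two positive results for shifts of any length, and Section 6 concludes.

## 2. The robust shift scheduling model

### 2.1. Plans and their cost

Let $T=\{1,\dots,m\}$ be the set of periods. Each shift $j$ covers consecutive periods and costs $c_j\ge0$ per agent. Let $A$ be the period–shift incidence matrix, which is totally unimodular. A plan is an integer vector $x$ between given nonnegative integer bounds $\underline x$ and $\overline x$, and its *coverage* is $s=Ax$.

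A missing agent costs $w^u>0$ per period and a superfluous one costs $w^o>0$. We set
$$w=w^u+w^o,\qquad f(r)=\max\{w^ur,\,-w^or\}.$$
For a finite set $U\subset\mathbb Z^T$ of demand scenarios, the problem of [12] is
$$\min\{\,c\cdot x+W(Ax):\ \underline x\le x\le\overline x,\ x\text{ integer}\,\},\qquad W(s)=\max_{b\in U}\sum_{t\in T}f(b_t-s_t).\tag{1}$$
Equivalently,
$$W(s)=\max\{\,y\cdot(b-s):\ y\in\{w^u,-w^o\}^T,\ b\in U\,\}.\tag{2}$$

All data are rational and encoded in binary. We write $v(S)=\sum_{t\in S}v_t$, $\chi_S$ for the incidence vector of $S$, and $\vee,\wedge$ for the componentwise maximum and minimum.

### 2.2. The uncertainty sets

In [12] a scenario is $b=\tilde b+\delta$, where $\tilde b$ is the nominal demand and $\delta$ is an integer vector with $|\delta_t|\le D_t$. Three sets are considered:

- $U_\Gamma$ allows at most $\Gamma$ nonzero deviations;
- $U_\Delta$ requires $|\delta_t-\delta_{t-1}|\le\Delta(t)$ for $t\ge2$;
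- $U_{\Gamma\Delta}=U_\Gamma\cap U_\Delta$.

The set $U_\Delta$ belongs to the following class.

**Definition 1.** A *difference set* is a nonempty set
$$U=\{b\in\mathbb Z^T:\ \underline b\le b\le\overline b,\ \ b_t-b_{t'}\le d_{tt'}\ \text{ for }(t,t')\in E\},$$
where $E\subseteq T\times T$ is arbitrary and all data are integer.

A difference set is closed under $\vee$ and $\wedge$, and its constraint matrix is totally unimodular. The next lemma is a standard consequence of these two facts [20].

**Lemma 2.** *Let $U$ be a difference set. The function $h(y)=\max_{b\in U}y\cdot b$ is supermodular. For rational $s$, the maximum in (2) can be computed in polynomial time, also when some entries of $y$ are prescribed.*

**Proof.** Comparing coordinates one at a time gives
$$(y\vee y')\cdot(b\vee b')+(y\wedge y')\cdot(b\wedge b')\ \ge\ y\cdot b+y'\cdot b'.\tag{3}$$
Taking maximizers $b,b'$ for $y,y'$ shows that $h$ is supermodular. It is evaluated by linear programming. Hence $h(y)-y\cdot s$ can be maximized by submodular function minimization [18, Ch. 45]. □

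## 3. Robust staffing as a matching problem

In this section $U$ is a difference set, each shift covers one period, and $w^u=w^o$. After scaling, $w^u=w^o=1$.

Let $C_t(s_t)$ be the least cost of providing $s_t$ agents in period $t$. It is obtained by filling the shifts of that period in order of cost, so it is convex and piecewise linear with integer breakpoints. Problem (1) becomes
$$\min\Big\{\sum_{t}C_t(s_t)+W(s):\ s\text{ integer}\Big\},\tag{4}$$
over the box on which all $C_t$ are defined.

### 3.1. Locating an optimal plan

We use M♮-convex functions on $\mathbb Z^T$ only through the following facts [15].

- **(M1)** If $g$ is an integer-valued supermodular set function, then $z\mapsto\max_{S}\{g(S)-z(S)\}$ is M♮-convex. This is the conjugacy theorem [15, Thm. 8.12].
- **(M2)** Adding a separable convex function and restricting to a box preserve M♮-convexity.
- **(M3)** An M♮-convex function on a box, given by a value oracle, can be minimized in time polynomial in $m$ and the logarithm of the width of the box [15, Sec. 10.1].
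- **(M4)** Suppose that an M♮-convex function is not decreased at a point $z$ of its domain by any of the moves $\pm2e_t$ and $2(e_t-e_{t'})$. Then it has a minimizer within $\ell_\infty$ distance $m$ of $z$ ([14], [15, Thm. 6.37]).

**Lemma 3.** *In polynomial time one can compute a half-integral vector $s^0$ such that the box $\mathcal B=\{s:\|s-s^0\|_\infty\le m/2\}$ contains an optimal solution of (4).*

**Proof.** Put $g(S)=h(2\chi_S-\mathbf 1)$ and $\omega(z)=\max_S\{g(S)-z(S)\}$. By (2), $W(s)=s(T)+\omega(2s)$. The objective of (4) is therefore $\Phi(2s)$, where
$$\Phi(z)=\omega(z)+\sum_t\big(C_t(z_t/2)+z_t/2\big).$$
This function is M♮-convex by Lemma 2, (M1) and (M2).

Add to $\Phi$ the term $\sum_t\varepsilon^tz_t$, with $\varepsilon>0$ so small that the term only breaks ties, and breaks all of them. Such an $\varepsilon$ has polynomial encoding length. By Lemma 2 and (M3) we can compute the unique minimizer $z^0$ of the perturbed function.

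Let $z^*$ be its minimizer among the vectors with even entries. Then $z^*/2$ solves (4), and $\|z^*-z^0\|_\infty\le m$ by (M4). Take $s^0=z^0/2$. □

### 3.2. Reducing the demand levels

Although $\mathcal B$ is narrow, it contains exponentially many plans, and their worst cases can lie far apart. We show that in each period these worst cases need only a few distinct values.

**Lemma 4.** *In polynomial time one can compute sets $B_t\subset\mathbb Z$ of size $O(m^4)$ such that, for every $s\in\mathcal B$, the value $W(s)$ is attained by a scenario with $b_t\in B_t$ for all $t$.*

**Proof.** For a pair $(y,b)\in\{-1,1\}^T\times U$ define
$$\operatorname{gap}(y,b)=W(s^0)-y\cdot(b-s^0)\ \ge0.$$
By (3) this function is submodular. Since it is nonnegative, the gap of a join of pairs is at most the sum of their gaps.

Call a pair *close* if its gap is at most $m^2$. Every $s\in\mathcal B$ has $\|s-s^0\|_1\le m^2/2$, so every maximizer of (2) for such an $s$ is close.

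Let $a_{t0}$ be the least value of $b_t$ over all close pairs. For $i\in T$, let $a_{ti}$ be the least value of $b_t$ over the close pairs with $y_i=1$, if there are any. These numbers are found by binary search on $\theta$, applying Lemma 2 to $U\cap\{b_t\le\theta\}$. With $\rho=(m+1)m^2$, set
$$B_t=\bigcup_i\{a_{ti},\,a_{ti}+1,\,\dots,\,a_{ti}+\rho\}.$$

Fix $s\in\mathcal B$, and choose a maximizer $(y,b)$ of (2) with $b(T)$ least. Fix $t$, put $I=\{0\}\cup\{i:y_i=1\}$, and let $a=\max_{i\in I}a_{ti}$. As $(y,b)$ is close, these numbers exist and $b_t\ge a$. It remains to prove $b_t\le a+\rho$.

For each $i\in I$ take a close pair attaining $a_{ti}$, and let $(y',b')$ be the join of these pairs. Then
$$y'\ge y,\qquad b'_t=a,\qquad \operatorname{gap}(y',b')\le\rho.$$

For $k\ge1$ let $Z_k=\{i:b_i-b'_i\ge k\}$. We claim that $b-\chi_{Z_k}\in U$. The lower bounds hold because $b_i-1\ge b'_i$ on $Z_k$. The difference $b_i-b_{i'}$ grows only when $i\notin Z_k$ and $i'\in Z_k$, and then
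$$b_i-b_{i'}\le b'_i-b'_{i'}-1\le d_{ii'}-1\quad\text{for }(i,i')\in E.$$
This proves the claim.

By the choice of $(y,b)$, every nonempty $Z_k$ has $y(Z_k)>0$. Hence $y'(Z_k)\ge y(Z_k)\ge1$. At least $b_t-a$ of the sets $Z_k$ are nonempty, and $b\vee b'=b'+\sum_k\chi_{Z_k}$. Therefore
$$0\le\operatorname{gap}(y',b\vee b')=\operatorname{gap}(y',b')-\sum_ky'(Z_k)\le\rho-(b_t-a).\qquad\square$$

### 3.3. The matching reformulation

We need the theorem of Edmonds and Johnson ([5], [18, Ch. 36]). It concerns integer programs with linear equations and bounds on the variables. If the matrix is integer and the absolute values in each column sum to at most two, the program reduces to weighted matching and is solvable in polynomial time.

**Theorem 5.** *Problem (1) is solvable in polynomial time when $U$ is a difference set, every shift covers one period, and $w^u=w^o$.*

**Proof.** By Lemmas 3 and 4 we may restrict $s$ to $\mathcal B$ and each $b_t$ to $B_t$. Discard the values outside $[\underline b_t,\overline b_t]$, and let $\beta_{t0}<\beta_{t1}<\cdots$ be the remaining ones.

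We encode a pair $(y,b)$ by threshold variables, as in [10]:

- $\sigma_t=1$ if $y_t=1$, and $\sigma_t=0$ otherwise;
- $\xi_{tk}=1$ if $b_t\ge\beta_{tk}$, and $\xi_{tk}=0$ otherwise;
- $\eta_{tk}=\sigma_t\xi_{tk}$ for $k\ge1$.

Then $\xi_{t0}=1$, $\xi_{tk}\le\xi_{t,k-1}$, and
$$y_t(b_t-s_t)=s_t-2s_t\sigma_t+\beta_{t0}(2\sigma_t-\xi_{t0})+\sum_{k\ge1}(\beta_{tk}-\beta_{t,k-1})(2\eta_{tk}-\xi_{tk}).$$
The coefficient of $\eta_{tk}$ is positive, so its definition can be relaxed to $\eta_{tk}\le\sigma_t$ and $\eta_{tk}\le\xi_{tk}$.

A constraint $b_t-b_{t'}\le d_{tt'}$ becomes the inequalities $\xi_{tk}\le\xi_{t'k'}$ for all $k$, where $k'$ is the first index with $\beta_{t'k'}\ge\beta_{tk}-d_{tt'}$. If no such index exists, we impose $\xi_{tk}\le0$.

Write these constraints and the bounds $0\le v\le1$ as $Mv\le p$, where $v=(\sigma,\xi,\eta)$. Each row of $M$ has at most one $+1$, at most one $-1$, and no other nonzero entry. So $M$ is totally unimodular. For a suitable integer vector $q$ and every integer $s\in\mathcal B$, duality gives
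$$\begin{aligned}W(s)-s(T)&=\max\Big\{\big(q-2\sum_ts_te_{\sigma_t}\big)\cdot v:\ Mv\le p\Big\}\\&=\min\Big\{p\cdot\varphi:\ M^{\top}\varphi+2\sum_ts_te_{\sigma_t}=q,\ \varphi\ge0\text{ integer}\Big\},\end{aligned}$$
where $e_{\sigma_t}$ is the unit vector of the variable $\sigma_t$.

Substitute the last expression in (4). Write $s_t$ as its least admissible value plus at most $m$ binary variables, priced at the successive increments of the convex function $C_t(s_t)+s_t$.

The result is an integer program of polynomial size. A column of $\varphi$ has at most two entries $\pm1$, and each new binary column has a single entry $2$. The theorem of Edmonds and Johnson applies. □

**Remark 6.** Theorem 5 also holds with free substitution, as between skills. Suppose that agents may be moved at no cost along the arcs $(t,t')$ of a given digraph. By duality, (2) holds with the extra constraints $y_{t'}\le y_t$. These define a sublattice, over which Lemma 2 and (M1) remain valid [15], [18, Ch. 49]. The proofs of Lemmas 3 and 4 are unchanged, and $M$ gains the rows $\sigma_{t'}\le\sigma_t$.

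## 4. The hard cases

We now fix the cost ratio and scale so that $w^u$ and $w^o$ are coprime integers. Then $w\ge2$, with equality exactly when the costs are equal. All instances below have numbers of polynomial magnitude. We write "const" for a computable term that depends neither on the plan nor on the scenario.

### 4.1. Building blocks

Every period $t$ will be covered by exactly one shift $j(t)$. A shift is either *fixed*, with $\overline x_j=\underline x_j$, or *free*, with $\overline x_j=\underline x_j+1$. Fixed shifts cover one period. We apply the words fixed and free to periods too, and write $x_j=\underline x_j+z_j$.

The *level* of period $t$ is $a_t=\underline x_{j(t)}-\tilde b_t$. It can be any integer, and a large $\underline x$ keeps all demands nonnegative. The period costs $f(\delta_t-a_t-z_{j(t)})$.

A fixed period of level $-D_t$ costs $w^u\delta_t+\text{const}$, and one of level $D_t$ costs $-w^o\delta_t+\text{const}$. Every integer $g$ is a sum of $O(|g|+1)$ terms equal to $w^u$ or $-w^o$. Hence a nonempty group of fixed periods, forced to share one deviation $\delta$, can be given the cost $g\delta+\text{const}$. We call such a group a *load* $g$.

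For an integer $N\ge1$ we also use the weights
$$\mu_0=\dots=\mu_{N-1}=\frac{w^u}{w(N+1)},\qquad\mu_N=\mu_0+\frac{w^o}{w}.$$
They are positive, sum to one, and satisfy
$$w\sum_{i\ge k}\mu_i=w^o+w^u\,\frac{N+1-k}{N+1}.\tag{5}$$

### 4.2. Unequal costs

**Theorem 7.** *For any fixed $w^u\ne w^o$, problem (1) is strongly NP-hard for difference sets and one-period shifts. This holds even when $|\delta_t|\le1$ for all $t$ and every other constraint has the form $|\delta_t-\delta_{t'}|\le0$ or $|\delta_t-\delta_{t'}|\le1$.*

**Proof.** Here $w\ge3$. Given a family $\mathcal F$ of $w$-element subsets of a set $V$, it is NP-complete to decide whether some subfamily partitions $V$. (For $w=3$ see [7]. For larger $w$, add $|V|/3$ disjoint new $(w-3)$-sets and extend each triple by each of them.)

For $F\in\mathcal F$, create a free period of level $0$ with shift cost $w^u-\frac12$. Add a load $w^o$ with the same deviation $\delta_F$. Together they cost
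$$w\max\{\delta_F-z_F,0\}+\big(w-\tfrac12\big)z_F+\text{const}.$$
For $v\in V$, create a load $-1$ with deviation $\delta_v$. Require $|\delta_F-\delta_v|\le1$ whenever $v\in F$.

Let $Z=\{F:z_F=0\}$. In a worst case we may assume that $\delta_F=1$ on some subfamily $J\subseteq Z$ and $\delta_F=0$ elsewhere. Then $\delta_v=0$ on $\bigcup J$ and $\delta_v=-1$ elsewhere. The resulting cost is $w|J|-|\bigcup J|$, up to terms independent of $J$, and it is largest for $J=Z$.

The objective is therefore
$$\text{const}+\tfrac12|Z|-\Big|\bigcup Z\Big|.$$
Since $w|Z|\ge|\bigcup Z|$, it is at least $\text{const}-(1-\frac1{2w})|V|$. Equality holds exactly when $Z$ partitions $V$. □

For equal costs the same construction encodes perfect matchings, so the use of matching in Theorem 5 is unavoidable in the following sense.

**Corollary 8.** *Under the assumptions of Theorem 5, the convex hull of the pairs $(x,\lambda)$ with $x$ a plan and $\lambda\ge W(Ax)$ has, in general, no linear extended formulation of polynomial size.*

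**Proof.** Take $w=2$, and let $\mathcal F$ be the edge set of a complete graph of even order. The optimal face is affinely isomorphic to the perfect matching polytope, whose extension complexity is exponential [17]. □

### 4.3. Two-period shifts

We turn to the set $U_\Delta$. The first step is to show that a stretch of fixed periods can produce any function of its final deviation.

**Lemma 9.** *Let $\alpha:\{-D,\dots,D\}\to\mathbb Z$, with $D\ge1$. There is a sequence of fixed periods, with $D_t=D$ and $\Delta(t)\in\{0,1\}$, whose largest total cost given a last deviation $\delta$ is $\alpha(\delta)+\mathrm{const}$. It is computable in time polynomial in $D$ and $\max|\alpha|$.*

**Proof.** Suppose first that $\alpha$ is concave. Then
$$\alpha(\delta)=\kappa_0\delta+\sum_{i=1}^{2D-1}\kappa_i\min\{D,\delta+i\}+\text{const},$$
where $\kappa_0$ is the last slope and $\kappa_i\ge0$ is the drop in slope at $D-i$. Place the loads $\kappa_{2D-1},\dots,\kappa_1,\kappa_0$ in this order, with $\Delta=1$ between consecutive loads. Given the last deviation $\delta$, load $i$ can deviate by at most $\min\{D,\delta+i\}$. These bounds are attained simultaneously.

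In general, take $K=4\max|\alpha|$. The function $\alpha(\delta)-K\sum_{|a|<D}f(\delta-a)$ is concave. Realize it as above, and append $K$ fixed periods of each level $a$ with $|a|<D$, using $\Delta=0$. □

**Theorem 10.** *For any fixed $w^u,w^o$, problem (1) is strongly NP-hard for $U_\Delta$. This holds even when the shifts are pairwise disjoint and cover at most two periods, all $D_t$ are equal, and $\Delta(t)\in\{0,1\}$.*

**Proof.** We reduce from maximum independent set in cubic graphs [7]. Subdivide every edge twice, which raises the optimum by the number of edges. Let $V$ be the resulting vertex set.

*Gadgets.* A gadget consists of a *core* vertex and one or two adjacent *leaves*. For an original vertex $v$ with neighbors $v_1,v_2,v_3$, form two gadgets with core $v$: one with leaves $v_1,v_2$ and one with leaf $v_3$. For the middle edge of each subdivided edge, form a gadget with one end as core and the other as leaf.

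Each edge belongs to one gadget and each vertex to two. Number the gadgets $1,\dots,N$ and set $D=5N$.

*The horizon.* The first half consists of a sequence from Lemma 9, followed by a block of free periods that share its last deviation $\delta$. The second half has the same form in reverse order, and its block has deviation $\delta'$. The two blocks meet in the middle, where $\Delta=1$.

Each vertex has a free shift covering two periods, one for each of its gadgets. The shifts of the vertices $v_2$ lie in the second block, and all others in the first. Thus a gadget has at most one leaf in each block. Each gadget also has two free one-period shifts in the first block, called *fillers*.

In gadget $i$, with $o=5(i-1)$, the core period has level $o$, the leaf periods have level $o+2$, and the fillers have level $o+3$.

*The cost of a plan.* Put $\bar z_j=1-z_j$, and let $I$ be the set of vertices with $\bar z=1$. A free period with deviation $\delta$ costs
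$$f(\delta-a_t-1)+\bar z_{j(t)}\big(w\,[a_t<\delta]-w^o\big),$$
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. The first term is absorbed by Lemma 9. Hence, for integer functions $\alpha,\alpha'$ of our choice, the objective is
$$\text{const}-\sum_{j\text{ free}}(c_j+w^o|j|)\,\bar z_j+\max_{|\delta-\delta'|\le1}\big(\Phi(\delta)+\Phi'(\delta')\big).\tag{6}$$
Here $|j|$ is the length of shift $j$, and
$$\Phi(\delta)=\alpha(\delta)+w\sum_{t:\,a_t<\delta}\bar z_{j(t)},$$
the sum running over the first block. The function $\Phi'$ is defined in the same way from $\alpha'$ and the second block.

Set $\alpha(5i)=-2wi$ and $\alpha'(5i)=0$ for $0\le i\le N$. For each gadget set
$$\alpha(o+2)=\alpha(o)-w,\quad\alpha(o+3)=\alpha(o)-2w+1,\quad\alpha'(o+2)=0,\quad\alpha'(o+3)=1-w.$$
All other values are $-5wN-1$. There are at most $5N$ free periods, so a pair $(\delta,\delta')$ using one of these other values gives a negative sum in (6). The pair $(0,0)$ gives zero. Only two kinds of pairs remain.

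- The pair $(5i,5i)$ gives $H_i=w\sum_{k\le i}(n_k-2)$, where $n_k$ is the sum of $\bar z$ over the periods of gadget $k$. In particular $H_0=0$.
- The best pair in $\{o+2,o+3\}^2$ gives $H_{i-1}+P_i$, where $P_i=w(\bar z_{\rm core}-1)+\sum\bar z_{\rm leaf}$. This uses $\max\{0,\,w\bar z-w+1\}=\bar z$ in each block.

Since $w\ge2$, we have $P_i>0$ exactly when $I$ contains the core and a leaf of gadget $i$. Let $\Lambda$ be the largest of all the numbers $H_i$ and $H_{i-1}+P_i$.

*Shift costs.* Let $i(t)$ be the gadget of period $t$. Give each free shift the cost
$$c_j=w^u\sum_{t\in j}\frac{N+1-i(t)}{N+1},$$
increased by $\varepsilon=\mu_0/(|V|+1)$ for the vertex shifts. By (5), the objective (6) becomes
$$\text{const}+\Big(\Lambda-\sum_i\mu_iH_i\Big)-\varepsilon|I|.$$

The bracket is zero if all $H_i=0$ and all $P_i\le0$. Otherwise it is at least $\mu_0>\varepsilon|V|$. If it is zero, $I$ is independent.

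Conversely, an independent set contains at most two vertices of each gadget. The fillers can then be set so that every $n_k=2$, which makes the bracket zero. So the optimum is const minus $\varepsilon$ times the independence number. □

Theorems 5, 7 and 10 together give the dichotomy.

**Corollary 11.** *Fix $w^u,w^o>0$ and $L\ge1$. Problem (1), over difference sets and shifts of at most $L$ periods, is polynomial if $L=1$ and $w^u=w^o$. In all other cases it is strongly NP-hard.*

### 4.4. A constant correlation parameter

The experiments in [12] use the same positive $\Delta$ in all periods. The problem remains hard under this restriction.

**Theorem 12.** *For any fixed $w^u,w^o$, problem (1) is strongly NP-hard for $U_\Delta$ with $\Delta(t)=1$ for all $t$, even when the shifts are pairwise disjoint and cover at most three periods.*

**Proof.** We reduce from exact cover by triples in which each of the elements $1,\dots,N$ lies in exactly three triples [9]. Set $D_1=0$ and $D_t=m$ for $t\ge2$. The increments of $\delta$ then vary independently in $\{-1,0,1\}$, so
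$$\max_\delta\ y\cdot\delta=\sum_{t\ge2}|Y_t|,\qquad Y_t=\sum_{i\ge t}y_i.$$

After a fixed first period come three blocks $P,Q,R$. The periods of $P$ and $R$ are fixed, of level $-m$ or $m$, which prescribes $y_t=w^u$ or $y_t=-w^o$ in (2).

Block $Q$ has $3N$ free periods. Each triple has one shift, with one period for each of its elements. Block $R$ has $3Nw^o$ periods with $y_t=w^u$, so that $Y_t\ge0$ throughout $Q$.

Let $S=\{t\in Q:y_t=w^u\}$, and let $\pi_t$ be the position of $t$ within $Q$. Then $\sum_{t\in Q}|Y_t|=w\,\pi(S)+\text{const}$.

For $t\in P$ we have $Y_t=Y_t^0+w|S|$. Read backwards, $Y^0$ is a walk with steps $w^u$ and $-w^o$ from a nonnegative starting value. Let it consist of $3w$ copies of a closed walk that descends below $-3Nw$, and put
$$G(k)=\sum_{t\in P}|Y_t^0+wk|.$$
For $0<k<3N$, each copy enters the open interval $(-w(k+1),-w(k-1))$. Hence the numbers $g_k=(G(k)-G(k-1))/w$, for $1\le k\le3N$, are strictly increasing multiples of $3$. With $p_t=a_t+z_{j(t)}-\pi_t$, we obtain
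$$W=\text{const}+3w^o\sum_jz_j+w\Psi,\qquad\Psi=\max_{S\subseteq Q}\big\{g_1+\dots+g_{|S|}-p(S)\big\}.$$

Let $Q_e$ be the three periods of element $e$, and let $\rho_e$ be the mean of $g_{3e-2},g_{3e-1},g_{3e}$. Choose the levels so that $p_t=\rho_e+z_{j(t)}-1$ for one period of $Q_e$, and $p_t=\rho_e+z_{j(t)}$ for the other two. The set $S=Q_1\cup\dots\cup Q_i$ then has value
$$\Psi_i=\sum_{e\le i}\Big(1-\sum_{j\ni e}z_j\Big),\qquad\Psi_0=0.$$

Take $c_j=w^u\sum_{e\in j}(N+1-e)/(N+1)$. By (5), the objective equals $\text{const}+w(\Psi-\sum_i\mu_i\Psi_i)$. The last term is nonnegative. It can vanish only if all $\Psi_i=0$, that is, if $z$ is an exact cover.

Conversely, let $z$ be an exact cover. Then $p(Q_e)=3\rho_e$, and on $Q_e$ we have $g_{3e-2}\le\rho_e-1\le p_t\le\rho_e+1\le g_{3e}$. So for every $k$ the $k$ smallest entries of $p$ sum to at least $g_1+\dots+g_k$. Thus $\Psi=0$ and the last term vanishes. □

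Taking $\Gamma=m$, Theorems 10 and 12 also apply to $U_{\Gamma\Delta}$.

## 5. Shifts of arbitrary length

### 5.1. Cardinality without correlation

The hardness above is caused by correlation. Without it, the shift structure and the cost ratio can be arbitrary. We start from the dualization of Bertsimas and Sim [3]. Their enumeration of the dual variable $\theta$ relies on 0–1 decisions, so we search along arithmetic progressions instead.

**Theorem 13.** *For $U_\Gamma$, problem (1) is solvable in polynomial time for any shifts and any time-independent costs $w^u,w^o$ given in the input.*

**Proof.** Let $r=\tilde b-Ax$. A deviation in period $t$ adds at most
$$\gamma_t=\max\{w^u(r_t+D_t),\,w^o(D_t-r_t)\}-f(r_t)\ \ge0$$
to the cost, and this amount can be attained. Dualizing the sum of the $\Gamma$ largest $\gamma_t$ gives
$$W(Ax)=\min_{\theta\ge0}\Big\{\Gamma\theta+\sum_t\max\big\{w^ur_t+(w^uD_t-\theta)^+,\ -w^or_t+(w^oD_t-\theta)^+\big\}\Big\},$$
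where $(\cdot)^+$ is the positive part. The minimum is attained at $0$ or at some $\gamma_t$.

Each $\gamma_t$ is one of $w^uD_t$, $w^uD_t+wr_t$, $w^oD_t$ and $w^oD_t-wr_t$. For integer $x$, an optimal $\theta$ therefore lies in $[0,w\max_tD_t]$ and in one of $2m+1$ progressions with step $w$. Split these progressions at the points $w^uD_t$ and $w^oD_t$. This gives $O(m^2)$ pieces $\theta=\theta_0+wq$, in each of which $q$ ranges over an integer interval.

On one piece, the term of period $t$ has the form
$$\max\{w^ur_t+\alpha_t-\epsilon_twq,\ -w^or_t+\beta_t-\epsilon'_twq\},\qquad\epsilon_t,\epsilon'_t\in\{0,1\}.$$
This equals $\psi_t\big(r_t-(\epsilon_t-\epsilon'_t)q\big)$ plus a linear function of $q$, where $\psi_t(v)=\max\{w^uv+\alpha_t,\,-w^ov+\beta_t\}$.

Replace $\psi_t$ by its interpolation at the integers, which is convex and has at most three pieces. Let $F(q)$ be the resulting optimum over real $x$. The objective is jointly convex in $(x,q)$, so $F$ is convex. For integer $q$ all breakpoints are integer, and total unimodularity shows that $F(q)$ is attained by an integer plan. Binary search on $q$ thus solves each piece in polynomial time. □

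### 5.2. Rounding

In the hard cases, a standard rounding argument limits the loss caused by integrality.

**Property 14.** *For any $U$, a fractional plan can be converted in polynomial time into an integer plan whose cost is higher by at most $wm/4$.*

**Proof.** Let $\bar x$ be the fractional plan, $\bar s=A\bar x$, and $\phi_t$ the fractional part of $\bar s_t$. Since $f$ is subadditive,
$$W(s)\le W(\bar s)+\sum_tf(\bar s_t-s_t).$$
Let $\ell_t$ be an affine function that agrees with $f(\bar s_t-\cdot)$ at $\lfloor\bar s_t\rfloor$ and $\lceil\bar s_t\rceil$. Then $\ell_t(\bar s_t)=w\phi_t(1-\phi_t)\le w/4$.

Minimize $c\cdot x+\sum_t\ell_t((Ax)_t)$ subject to $\underline x\le x\le\overline x$ and $\lfloor\bar s\rfloor\le Ax\le\lceil\bar s\rceil$. This polytope is integral and contains $\bar x$, so an optimal vertex is the required plan. □

For the call center studied in [12], $m=49$ and $w=15$ €. The bound is then below 184 €, against reported daily costs above 74,000 €. This is consistent with the small gaps observed there.

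## 6. Conclusions

For difference sets and time-independent costs, Corollary 11 identifies the tractable combinations of cost ratio and maximum shift length. Staffing single periods at equal costs is a matching problem, and every other combination is strongly NP-hard. For the model of [12], a cardinality limit alone keeps the integer problem polynomial. Correlation between consecutive periods makes it hard, even though the worst case of each plan remains easy to compute.

Some limits should be noted. The algorithm of Theorem 5 establishes polynomiality and is not designed for practical speed. Our reductions use lower and upper bounds on the shifts. We have not settled one-period shifts for $U_\Delta$ with unequal costs, nor one-period shifts for $U_{\Gamma\Delta}$.

## References

[1] Atamtürk A, Zhang M. Two-stage robust network flow and design under demand uncertainty. Operations Research 2007;55(4):662–73.

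[2] Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A. Adjustable robust solutions of uncertain linear programs. Mathematical Programming 2004;99:351–76.

[3] Bertsimas D, Sim M. Robust discrete optimization and network flows. Mathematical Programming 2003;98:49–71.

[4] Cheng CT, McDermid E, Suzuki I. Center stable matchings and centers of cover graphs of distributive lattices. In: Proceedings of ICALP 2011, volume 6755 of LNCS, pp. 678–89.

[5] Edmonds J, Johnson EL. Matching: a well-solved class of integer linear programs. In: Combinatorial structures and their applications. Gordon and Breach; 1970, pp. 89–92.

[6] Frances M, Litman A. On covering problems of codes. Theory of Computing Systems 1997;30:113–9.

[7] Garey MR, Johnson DS. Computers and intractability. Freeman; 1979.

[8] Goerigk M, Henke D, Wulf L. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.

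[9] Gonzalez TF. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 1985;38:293–306.

[10] Hochbaum DS, Naor J. Simple and fast algorithms for linear and integer programs with two variables per inequality. SIAM Journal on Computing 1994;23(6):1179–92.

[11] Iancu DA, Sharma M, Sviridenko M. Supermodularity and affine policies in dynamic robust optimization. Operations Research 2013;61(4):941–56.

[12] Mattia S, Rossi F, Servilio M, Smriglio S. Staffing and scheduling flexible call centers by two-stage robust optimization. Omega 2017;72:25–37.

[13] Minoux M. On 2-stage robust LP with RHS uncertainty: complexity results and applications. Journal of Global Optimization 2011;49(3):521–37.

[14] Moriguchi S, Murota K, Shioura A. Scaling algorithms for M-convex function minimization. IEICE Transactions on Fundamentals 2002;E85-A:922–9.

[15] Murota K. Discrete convex analysis. SIAM; 2003.

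[16] Poss M, Kurtz J, Goerigk M, Henke D. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[17] Rothvoss T. The matching polytope has exponential extension complexity. Journal of the ACM 2017;64(6):41.

[18] Schrijver A. Combinatorial optimization: polyhedra and efficiency. Springer; 2003.

[19] Segal M. The operator-scheduling problem: a network-flow approach. Operations Research 1974;22(4):808–23.

[20] Topkis DM. Supermodularity and complementarity. Princeton University Press; 1998.
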